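\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\cost}{cost}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Quantum algorithms for group testing and oracle interrogation\\ from spectral sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many quantum queries are needed to identify an unknown $n$-bit string when each query applies a Boolean test to it. First, take any family of tests that is closed under permuting the variables and fixing them to constants, and suppose that the string has Hamming weight at most $k$. We show that the query complexity is $\sqrt{nk}/\lambda_k$ up to a factor of $O(\log^2(2k))$, where $\lambda_k>0$ is the largest spectral sensitivity of a test on such strings. Thus the elementary adversary argument known for search with wildcards is nearly tight for every closed family. Second, let the string be unrestricted, and let a query apply a non-constant $m$-bit function $g$ to constants and to distinct, possibly negated, bits of the string. If $m\log^4 n=o(n)$, the complexity is $(1+o(1))\,n/(2\lambda(g))$, where $\lambda(g)$ is the spectral sensitivity of $g$. This extends van Dam's $n/2$ bound from single-bit queries to every such $g$.
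\end{abstract}

\section{Introduction}

The number of quantum queries needed to identify a string $x\in\{0,1\}^n$ depends greatly on what may be asked about it. It is about $n/2$ if a query reads one bit~\cite{vandam,fggs}. It is $\Theta(\sqrt n)$ if a query checks a guess for a subset of the bits, as in the search with wildcards problem of Ambainis and Montanaro~\cite{am,belovs}. It is $1$ if a query returns the parity of a subset~\cite{bv}. Classically, all three problems need $\Theta(n)$ queries. We show that a single eigenvalue accounts for these differences, by solving two general problems.

The first is \emph{group testing with a family of tests}. A \emph{test} is a function $q:\{0,1\}^n\to\{0,1\}$. We are promised that $x$ has Hamming weight at most $k$, and a query returns $q(x)$ for a test $q$ of our choice from a known family $\G$. Call $\G$ \emph{closed} if permuting the variables of a test in $\G$, or fixing one of them to $0$ or $1$, always gives a test in $\G$. In other words, the items are interchangeable, and any item can be replaced by a known positive or negative sample. The individual tests need not be symmetric or monotone. Combinatorial group testing uses the closed family generated by OR, and search with wildcards uses conjunctions of literals with $k=n$.

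The \emph{sensitivity graph} of $q$ joins two strings if they differ in one bit and $q$ takes different values on them. Its largest eigenvalue $\lambda(q)$ is the \emph{spectral sensitivity} of $q$, the quantity behind Huang's proof of the sensitivity conjecture~\cite{huang,abkrt}. Let $\lambda_k(q)$ be the largest eigenvalue of the subgraph induced on strings of weight at most $k$, and let $\lambda_k(\G)=\max_{q\in\G}\lambda_k(q)$.

\begin{thm}\label{thm:main}
Let $1\le k\le n$, let $\G$ be a closed family of tests on $n$ bits with $\lambda_k(\G)>0$, and set
\[ T=\frac{\sqrt{nk}}{\lambda_k(\G)}. \]
A string of weight at most $k$ can be identified with bounded error using $O(T\log^2(2k))$ quantum queries to tests in $\G$, and $\Omega(T)$ queries are necessary. The implied constants are absolute.
\end{thm}

The lower bound is the argument used for wildcards in~\cite{am}, which compares only strings at Hamming distance one. The new statement is that an algorithm always comes close to it. In particular, the union of any number of closed families beats the best one of them by at most a factor of $O(\log^2(2k))$. A logarithmic gap between $T$ and the true complexity does occur, and neither closure condition can be dropped (Section~\ref{sec:lower}). Here are some values of $T$, computed in Appendix~\ref{app}.

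\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Closed family generated by & $T$, up to a constant factor\\
\hline
OR of $m\le n$ bits & $\sqrt{nk/m}$\\
``at least $t$ of $m$ bits'', $1\le t\le m\le n$ & $\sqrt{nk/(\min\{t,k\}(m-t+1))}$\\
DNFs of width $w\le n/2$ & $\sqrt{k/\min\{w,k\}}$\\
De Morgan formulas with $s\le nk$ leaves & $\sqrt{nk/s}$\\
\hline
\end{tabular}
\end{center}

Take $k=n$ and let $\G$ be generated by one non-constant function $g$ of real polynomial degree $D$. Since $\sqrt D\le\lambda(g)\le D$~\cite{huang,abkrt}, the complexity lies between $\Omega(n/D)$ and $O(n\log^2(2n)/\sqrt D)$. So every test of degree $\Omega(n)$ is as useful as a wildcard query, up to logarithms.

The second problem is \emph{interrogation with $g$-queries}. Now $x$ is unrestricted and $g$ is a known function of $m$ bits. A query evaluates $g$ on bits of $x$ of our choice, each of which we may negate. Here we can determine the leading constant.

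\begin{thm}\label{thm:rate}
Let $g:\{0,1\}^m\to\{0,1\}$ be non-constant and let $m\le n$. Allow each input of $g$ to be a constant or a literal, with no variable used twice in one query. The number $Q$ of such queries needed to identify $x\in\{0,1\}^n$ with bounded error satisfies
\[ \frac n2-O(\sqrt{nm})\ \le\ \lambda(g)\,Q\ \le\ \frac n2+O\big(\sqrt{nm}\,\log^2(2n)\big), \]
with absolute implied constants. In particular, $Q=(1+o(1))\,n/(2\lambda(g))$ if $m\log^4n=o(n)$.
\end{thm}

This gives spectral sensitivity an exact operational meaning: in the long run, a $g$-query yields $2\lambda(g)$ bits. For example, the majority of an odd number $m$ of bits yields $m+1$ bits per query. Every read-once De Morgan formula on $m$ variables yields $2\sqrt m$.

The proof of Theorem~\ref{thm:main} uses almost nothing about a test beyond the top eigenvectors of its restrictions. Each eigenvector lets us separate pairs of strings at one scale of distance. The main difficulty is that the test's response to changes of several bits is arbitrary. We bound these higher-order effects by counting paths, and then suppress them by damping. The proof of Theorem~\ref{thm:rate} is closer to that of~\cite{am}. It keeps a superposition over subsets of the bits of $x$, and each query increases the typical size of the subset by $\lambda(g)$. Both theorems concern queries only, and we make no claim about running time.

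\subsection{Related work}

As far as we know, earlier algorithms for these problems all concern particular kinds of test.

\begin{itemize}
\item Ambainis and Montanaro~\cite{am} obtained $O(\sqrt n\log n)$ queries for wildcards and $O(k\log k)$ for group testing. Belovs~\cite{belovs} proved the tight bound $\Theta(\sqrt k)$ by integrating solutions to the dual adversary bound over all pool densities. Our use of many scales follows his idea.

\item Belovs also studied learning a known symmetric function of $k$ hidden variables. Krivcenko, Nguyen and de Wolf~\cite{knw} recently showed that majority takes $\Theta(\log k)$ queries when $n\ge2k$. Iwama et al.~\cite{iwama} gave an $O(k^{1/4})$ algorithm for balance weighings. These models do not supply known positive samples, so Theorem~\ref{thm:main} does not cover them.

\item Ben-David, Bouland, Garg and Kothari~\cite{bbgk} asked whether functions other than OR and XOR give non-trivial algorithms for learning $x$. Our theorems answer this for every function, in the models above.

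\item The closest general result is due to Cornelissen, Mande, Patro, Raja and Sanyal~\cite{cmprs}. They characterise wildcard search on any prescribed collection of subsets by an optimisation problem, and obtain $\Theta(n/\sqrt m)$ for subsets of size at most $m$. They need no permutation symmetry, but their tests are all conjunctions and there is no weight promise. For subsets of size at most $m$, Theorem~\ref{thm:rate} supplies the leading constant $1/2$ when $m\log^4n=o(n)$.
\end{itemize}

For OR tests and wildcards, the bounds of~\cite{belovs,cmprs} are sharper than Theorem~\ref{thm:main}, as they lose no logarithms.

\subsection{Preliminaries and notation}

We identify strings with subsets of $[n]$ and put $X=\{x:|x|\le k\}$. The oracle maps $\ket q\ket z$ to $\ket q\ket{z\oplus q(x)}$ for $q\in\G$. Bounded error means success probability at least $2/3$ on every input. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector. The norm of a graph is that of its adjacency matrix. The entrywise product of matrices is $\circ$, and $(p)_j=p(p-1)\cdots(p-j+1)$.

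Let $\Delta_q(x,y)=1$ if $q(x)\ne q(y)$, and $\Delta_q(x,y)=0$ otherwise. We use the tightness of the general adversary bound, applied to the string of answers $(q(x))_{q\in\G}$.

\begin{thm}[\cite{hls,lmrss}]\label{thm:adv}
Suppose that the tests in $\G$ separate the points of $X$. The bounded-error quantum query complexity of identifying $x\in X$ is $\Theta(\max\|\Gamma\|)$. The maximum is over real symmetric $X\times X$ matrices $\Gamma$ with zero diagonal such that $\|\Gamma\circ\Delta_q\|\le1$ for all $q\in\G$.
\end{thm}

A closed family with $\lambda_k(\G)>0$ contains $x_i$ or its negation for each $i$, so it separates points.

A \emph{kernel} is a function $F:X\times X\to\mathbb C$. \emph{Products of kernels are always pointwise}, $1$ is the all-ones kernel, and $F^{\mathsf T}(x,y)=F(y,x)$. The Schur multiplier norm is $\gamma(F)=\max_{M\ne0}\|F\circ M\|/\|M\|$. It satisfies $\gamma(FF')\le\gamma(F)\gamma(F')$ and $\gamma(F^{\mathsf T})=\gamma(F)$.

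We need one standard estimate. If $\xi_x,\zeta_y$ are vectors of norm at most $1$ with coordinates indexed by $I$, and $\|M_I\|\le1$ for all $I$, then
\begin{equation}\label{eq:cs}
\Big\|\Big(\sum_I\xi_x(I)\,M_I(x,y)\,\zeta_y(I)\Big)_{x,y}\Big\|\le1 .
\end{equation}
Indeed, on unit vectors $\alpha,\beta$ the bilinear form is at most $\sum_I\|(\alpha_x\xi_x(I))_x\|\,\|(\beta_y\zeta_y(I))_y\|$ in modulus, and this is at most $1$ by Cauchy--Schwarz. Taking all $M_I$ equal shows that $F(x,y)=\langle\xi_x,\zeta_y\rangle$ has $\gamma(F)\le\max_x\|\xi_x\|\max_y\|\zeta_y\|$.

Three kernels appear throughout:
\[ a(x,y)=|y\setminus x|,\qquad b(x,y)=|x\setminus y|,\qquad d=a+b. \]
We have $b=a^{\mathsf T}$ and $a=|y|-\langle x,y\rangle$, so $\gamma(a)=\gamma(b)\le2k$. For $0\le t\le1$, let $\ket{v_{t,x}}$ be the product state whose $i$th qubit is $\ket0$ if $x_i=0$ and $t\ket0+\sqrt{1-t^2}\ket1$ if $x_i=1$. These states have Gram matrix $t^d$, so $\gamma(t^d)\le1$.

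\section{Group testing with a closed family}\label{sec:gt}

This section proves the upper bound in Theorem~\ref{thm:main}. Write $\lambda=\lambda_k(\G)$ and $L=\log_2(2k)$, and fix a matrix $\Gamma$ satisfying the constraints of Theorem~\ref{thm:adv}. We must show that $\|\Gamma\|=O(TL^2)$.

Define the seminorm $\cost(F)=\|\Gamma\circ F\|$. It ignores the diagonal of $F$, and
\[ \cost(1)=\|\Gamma\|,\qquad \cost(F^{\mathsf T})=\cost(F),\qquad \cost(FF')\le\cost(F)\,\gamma(F'). \]
For a kernel $F$ equal to $1$ on the diagonal, define its \emph{slope} by
\[ \sigma(F)=\inf\{\gamma(C)+\gamma(C'):\ 1-F=aC+bC'\}. \]
Then $\sigma(F^{\mathsf T})=\sigma(F)$ and $\gamma(1-F)\le2k\,\sigma(F)$. Since $1-FF'=(1-F)+F(1-F')$, we also have
\begin{equation}\label{eq:slope}
\sigma(FF')\le\sigma(F)+\gamma(F)\,\sigma(F').
\end{equation}

Everything we need from the tests is contained in the next lemma, whose proof occupies Section~\ref{sec:kernel}.

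\begin{lem}\label{lem:kernel}
For every $0<\rho\le1/100$ there is a kernel $B$, equal to $1$ on the diagonal, such that
\[ \gamma(B)\le4,\qquad \sigma(B)=O(\rho L),\qquad \cost(aB)=\cost(bB)\le16T/\rho. \]
\end{lem}

One can think of $B$ as a cut-off to pairs of strings at distance up to roughly $1/\rho$. The lemma says that separating the pairs at that scale costs about $T$. We now add up the scales.

Let $B_j$ be the kernel for $\rho_j=2^{-j}/100$. By~\eqref{eq:slope}, $\gamma(1-B_JB_{J+1})=O(k\rho_JL)$. This is at most $1/2$ for some $J=O(L)$. Then $\|\Gamma\|\le\cost(B_JB_{J+1})+\|\Gamma\|/2$, so
\begin{equation}\label{eq:start}
\|\Gamma\|\le2\cost(B_JB_{J+1}).
\end{equation}
For $1\le j\le J$,
\[ B_jB_{j+1}-B_{j-1}B_j=B_j\big((1-B_{j-1})-(1-B_{j+1})\big). \]
By the definition of slope, the cost of this difference is at most
\[ \frac{16T}{\rho_j}\big(\sigma(B_{j-1})+\sigma(B_{j+1})\big)=O(TL). \]
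Summing over $j$ gives
\begin{equation}\label{eq:middle}
\cost(B_JB_{J+1})\le\cost(B_0B_1)+O(TL^2)\le4\cost(B_0)+O(TL^2).
\end{equation}

To bound $\cost(B_0)$ we divide by the distance. Let $\delta$ be the identity matrix, viewed as a kernel, and put
\[ Y=\int_0^1(t^d-\delta)\,\frac{\mathrm dt}t . \]
Off the diagonal, $Y=1/d$. We have $\langle x|v_{t,x}\rangle=(1-t^2)^{|x|/2}\ge1-kt^2$, so $\ket{v_{t,x}}$ is within distance $t\sqrt{2k}$ of $\ket x$. Hence $\gamma(t^d-\delta)\le\min\{2,2t\sqrt{2k}\}$ and $\gamma(Y)=O(L)$. It follows that
\[ \cost(B_0)=\cost\big((a+b)B_0Y\big)=O(TL). \]
With~\eqref{eq:start} and~\eqref{eq:middle} this gives $\|\Gamma\|=O(TL^2)$, and Theorem~\ref{thm:adv} provides the algorithm.

\section{The kernel at one scale}\label{sec:kernel}

We prove Lemma~\ref{lem:kernel} in four steps.

\paragraph{Step 1: restricting a test.}
We claim that fixing some variables of a test in $\G$ gives a function $g$ of $m=r+z+1$ variables, where
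\begin{equation}\label{eq:rz}
0\le r\le4\rho k,\qquad 0\le z\le4\rho n,
\end{equation}
whose sensitivity graph between weights $r$ and $r+1$ has norm $\mu\ge\rho\lambda/4$.

Take $q\in\G$ with $\lambda_k(q)=\lambda$. Form a random set $S\subseteq[n]$ by including each element independently with probability $\rho$. Call an edge $\{x,x\cup\{i\}\}$ of the sensitivity graph of $q$ on $X$ \emph{good} if
\[ i\in S,\qquad |S\cap x|\le4\rho k,\qquad |S\setminus(x\cup\{i\})|\le4\rho n. \]
Given $i\in S$, each of the last two conditions fails with probability at most $1/4$ by Markov's inequality. So every edge is good with probability at least $\rho/2$. Evaluating the expected adjacency matrix on a non-negative top eigenvector shows that, for some $S$, the good edges form a graph of norm at least $\rho\lambda/2$.

Divide these edges according to the parity of $r=|S\cap x|$. One of the two resulting graphs has norm at least $\rho\lambda/4$. It is a vertex-disjoint union of pieces indexed by $r$ and by the bits outside $S$, so some piece has that norm. Fixing the bits outside $S$ accordingly proves the claim.

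\paragraph{Step 2: changes of several bits.}
The sensitivity graph of $g$ between weights $r$ and $r+1$ splits into two vertex-disjoint graphs, according to the value of $g$ at the lower end of an edge. One of them has norm $\mu$. So there are non-negative unit vectors $\phi,\phi'$ on $\{0,1\}^m$, supported on weights $r$ and $r+1$ respectively, such that $g(s)\ne g(s')$ whenever $\phi(s)\phi'(s')\ne0$, and such that the numbers
\[ c_u=\sum_{s,s':\,|s\setminus s'|=u}\phi(s)\phi'(s'),\qquad 0\le u\le\min\{r,z\}, \]
satisfy $c_0=\mu$.

A pair $s,s'$ contributing to $c_u$ is joined by $u!\,(u+1)!$ paths of length $2u+1$ that alternate between the two weights. Since $g(s)\ne g(s')$, each path contains a sensitive edge. The graph of all cube edges between the two weights is biregular, with norm $\sqrt{(r+1)(z+1)}$. Summing over the $2u+1$ possible positions of a sensitive edge gives
\[ u!\,(u+1)!\,c_u\le(2u+1)\,\mu\,\big((r+1)(z+1)\big)^u. \]
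If $u\ge1$, then $r,z\ge1$ and so $(r+1)(z+1)\le4rz$. By~\eqref{eq:rz},
\begin{equation}\label{eq:cu}
\frac{c_u}{\mu}\le\frac{2\,(64\rho^2nk)^u}{(u!)^2}\qquad(u\ge1).
\end{equation}

\paragraph{Step 3: a kernel of small cost.}
Let $\bar x$ be $x$ followed by $k$ ones and $n$ zeros. It has $k_x\in[k,2k]$ ones and $n_x\in[n,2n]$ zeros. Let $I$ range over the ordered $m$-tuples of distinct positions of the padded string. Because $\G$ is closed, $q_I(x)=g(\bar x_I)$ is a test in $\G$. Define
\[ \xi_x(I)=\frac{\phi(\bar x_I)}{\sqrt{(k_x)_r\,(n_x)_{z+1}}},\qquad
\zeta_y(I)=\frac{\phi'(\bar y_I)}{\sqrt{(k_y)_{r+1}\,(n_y)_z}},\qquad
K(x,y)=\sum_I\xi_x(I)\zeta_y(I). \]
The products under the square roots count the tuples that produce a given pattern, so $\xi_x$ and $\zeta_y$ are unit vectors. Moreover, $\xi_x(I)\zeta_y(I)\ne0$ implies $q_I(x)\ne q_I(y)$. Applying~\eqref{eq:cs} with $M_I=\Gamma\circ\Delta_{q_I}$ gives $\cost(K)\le1$.

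Let $e$ and $f$ be the numbers of common ones and common zeros of $\bar x$ and $\bar y$. For a pair $s,s'$ counted in $c_u$, the number of $I$ with $\bar x_I=s$ and $\bar y_I=s'$ is $(a)_{u+1}(b)_u(e)_{r-u}(f)_{z-u}$. Put
\[ P_u=\frac{(e)_{r-u}\,(f)_{z-u}}{\sqrt{(k_x)_r(k_y)_r(n_x)_z(n_y)_z}},\qquad
F=\sum_{u=0}^{\min\{r,z\}}\frac{c_u}\mu\,(a-1)_u\,(b)_u\,P_u. \]
Then $aF=K\sqrt{(n_x-z)(k_y-r)}/\mu$, and therefore
\begin{equation}\label{eq:costF}
\cost(aF)\le\frac{2\sqrt{nk}}\mu\le\frac{8T}\rho.
\end{equation}

Next we estimate the kernels $P_u$. Define
\[ E_j=\frac{e-j}{\sqrt{(k_x-j)(k_y-j)}}\quad(0\le j<r),\qquad
Z_j=\frac{f-j}{\sqrt{(n_x-j)(n_y-j)}}\quad(0\le j<z). \]
The kernel $E_j$ is the Gram matrix of the normalised indicator vectors of the ones of $\bar x$, after $j$ of the padding ones are deleted. So $\gamma(E_j)\le1$, and likewise $\gamma(Z_j)\le1$. Now $P_u$ is $\prod_{j<r-u}E_j\prod_{j<z-u}Z_j$ multiplied by a function of $x$ and a function of $y$. As $r\le k/2$ and $z\le n/2$, each of these two functions is at most $(4/(nk))^{u/2}$. Hence
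\begin{equation}\label{eq:Pu}
\gamma(P_u)\le\big(4/(nk)\big)^u.
\end{equation}

For the slope of $E_j$, write $p=\sqrt{k_x-j}$ and $p'=\sqrt{k_y-j}$. Then $p^2=e-j+b$ and $p'^2=e-j+a$, which gives
\[ 1-E_j=\frac a{p'(p+p')}+\frac b{p(p+p')}. \]
We have $p,p'\ge\sqrt{k/2}$, so the formula $1/(p+p')=\int_0^\infty\exp(-\tau p)\exp(-\tau p')\,\mathrm d\tau$ shows that $\gamma(1/(p+p'))\le1/\sqrt{2k}$. Thus $\sigma(E_j)\le2/k$. The same calculation, with $a$ and $b$ exchanged, gives $\sigma(Z_j)\le2/n$. By~\eqref{eq:slope} and~\eqref{eq:rz},
\begin{equation}\label{eq:P0}
\sigma(P_0)\le2r/k+2z/n\le16\rho.
\end{equation}

\paragraph{Step 4: damping.}
The factors $(a-1)_u(b)_u$ in $F$ may have very large norm. To control them, define for $\epsilon>0$
\[ w_\epsilon=\frac1{1+\epsilon(a+b)}\cdot\frac1{1+\ii\epsilon(a-b)}. \]
Both factors have the form $1/(1+\kappa)=\int_0^\infty\exp(-\tau)\exp(-\tau\kappa)\,\mathrm d\tau$. In the first, $\exp(-\tau\kappa)$ is a kernel $t^d$. In the second it is a phase depending on $x$ times a phase depending on $y$, because $a-b=|y|-|x|$. So in both cases $\gamma(1/(1+\kappa))\le1$. The identity $\kappa/(1+\kappa)=1-1/(1+\kappa)$ then shows that $\gamma(\kappa/(1+\kappa))\le2$ and $\sigma(1/(1+\kappa))\le2\epsilon$. Writing $a$ and $b$ as half the sum and half the difference of $a+b$ and $a-b$, we obtain
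\begin{equation}\label{eq:w}
\gamma(w_\epsilon)\le1,\qquad \gamma(aw_\epsilon)\le2/\epsilon,\qquad \gamma(bw_\epsilon)\le2/\epsilon,\qquad \sigma(w_\epsilon)\le4\epsilon.
\end{equation}

Set $\eta=100\rho\le1$ and
\[ \omega=\prod_{j=1}^kw_{\eta/j}^2. \]
This choice is modelled on the classical construction of cut-off functions with prescribed derivative bounds~\cite[Section 1.3]{hormander}. We have $\gamma(\omega)\le1$ and $\sigma(\omega)\le8\eta\sum_{j\le k}1/j=O(\rho L)$.

By~\eqref{eq:w}, both $(a-j)w_{\eta/j}$ and $(b-j+1)w_{\eta/j}$ have $\gamma$-norm at most $2j/\eta+j\le3j/\eta$. Since $(a-1)_u(b)_u=\prod_{j=1}^u(a-j)(b-j+1)$, for $u\le k$ we get
\[ \gamma\big((a-1)_u(b)_u\,\omega\big)\le(3/\eta)^{2u}\,(u!)^2. \]
The factorials cancel those in~\eqref{eq:cu}. Together with~\eqref{eq:Pu}, this bounds the $\gamma$-norm of the term of $F\omega$ with index $u\ge1$ by
\[ 2\left(\frac{64\cdot4\cdot9\,\rho^2}{\eta^2}\right)^u\le2\cdot4^{-u}. \]
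That term contains the factor $b$, from $j=1$. Leaving this factor out of the estimate shows that the term is $b$ times a kernel of $\gamma$-norm at most $2\cdot4^{-u}\eta/3$. The term with $u=0$ is $P_0\omega$. Summing over $u$ and using~\eqref{eq:P0}, we find that $F\omega$ equals $1$ on the diagonal and that
\[ \gamma(F\omega)\le2,\qquad \sigma(F\omega)\le\sigma(P_0)+\sigma(\omega)+\eta=O(\rho L). \]

Finally, let $B=(F\omega)(F\omega)^{\mathsf T}$. Then $\gamma(B)\le4$, and $\sigma(B)=O(\rho L)$ by~\eqref{eq:slope}. By~\eqref{eq:costF}, $\cost(aB)\le16T/\rho$. As $bB=(aB)^{\mathsf T}$, Lemma~\ref{lem:kernel} follows. \qed

\section{An algorithm for interrogation with $g$-queries}\label{sec:rate}

We turn to the upper bound in Theorem~\ref{thm:rate}. From now on $g:\{0,1\}^m\to\{0,1\}$ is the function in that theorem and $\lambda=\lambda(g)$, so $1\le\lambda\le m$. For $R\subseteq[n]$, write $\chi_R(x)=(-1)^{\sum_{i\in R}x_i}$.

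Let $A$ be the adjacency matrix of the sensitivity graph of $g$, and let $G$ be the diagonal matrix with entries $(-1)^{g(y)}$. Let $N=\sum_{i=1}^m(1-\mathsf X_i)/2$, where $\mathsf X_i$ flips bit $i$. Conjugation by $G$ negates exactly those entries of $\mathsf X_i$ that belong to sensitive edges, so
\begin{equation}\label{eq:GNG}
GNG=N+A.
\end{equation}
A hat on a matrix denotes conjugation by the Hadamard transform. In particular, $\hat N\ket v=|v|\ket v$.

Fix $S\subseteq[n]$ of size $\ell$, and define
\[ \ket{D^x_j}=\binom\ell j^{-1/2}\sum_{R\subseteq S,\ |R|=j}\chi_R(x)\ket R,\qquad 0\le j\le\ell. \]
We regard these states as the rungs of a ladder. One query can move us along it.

\begin{lem}\label{lem:step}
There is a circuit with one $g$-query which, for all $x$, all $v\in\{0,1\}^m$ and all $m\le j\le\ell-m$, maps
\[ \ket{D^x_j}\ket v\ \longmapsto\ \sum_{v'}\hat G_{v'v}\,\ket{D^x_{j-|v|+|v'|}}\ket{v'} \]
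and returns its ancillas to their initial state.
\end{lem}

\begin{proof}
Suppose that $0\le|R|-|v|\le\ell-m$. Let $V$ map $\ket R\ket v$ to the uniform superposition of the states $\ket I\ket{R\setminus I}\ket v$, where $I$ ranges over the $m$-tuples of distinct elements of $S$ with $I_i\in R$ exactly when $v_i=1$. This is an isometry, because $R$ can be recovered from each term, and it does not depend on $x$. With $p=j-|v|$, the state $V\ket{D^x_j}\ket v$ is the normalisation of
\begin{equation}\label{eq:split}
\sum_I\ \sum_{R'\subseteq S\setminus I,\ |R'|=p}\chi_{R'}(x)\,(-1)^{v\cdot x_I}\ket I\ket{R'}\ket v,
\end{equation}
where $I$ now ranges over all $m$-tuples of distinct elements of $S$.

Apply the Hadamard transform to the last register, whose contents we then call $y$. Use one query to apply the phase $(-1)^{g(y\oplus x_I)}$, and apply the Hadamard transform again. The combined effect is $\mathsf Z\hat G\mathsf Z$, where $\mathsf Z\ket v=(-1)^{v\cdot x_I}\ket v$. So~\eqref{eq:split} becomes the sum over $v'$ of $\hat G_{v'v}$ times the same expression, with $v'$ in place of $v$ and with $p$ unchanged. Undoing $V$ completes the proof.
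\end{proof}

We use this circuit to move a wide wave packet up the ladder. The idea of applying an operation that changes a conserved quantity by borrowing from a wide superposition on a ladder is familiar from quantum thermodynamics; see \AA berg~\cite{aberg}.

\begin{lem}\label{lem:parity}
For every constant $\varepsilon>0$, the parity $\chi_S(x)$ can be computed with error probability at most $\varepsilon$ using $\ell/(2\lambda)+O(\sqrt{nm}\log^2(2n)/\lambda)$ $g$-queries.
\end{lem}

\begin{proof}
Let $W=C\sqrt{nm}$, where $C\ge1$ is a large constant. Note that $\lambda\le m\le W$.

Any set of at most $10W$ positions lies in a set of $n'=\min\{n,\lceil10W\rceil\}\ge m$ positions. The $g$-queries on those positions form a closed family with $\lambda_{n'}=\lambda$. By Theorem~\ref{thm:main}, we can learn those bits with arbitrarily small constant error using $O(W\log^2(2n)/\lambda)$ queries. This proves the lemma if $\ell\le10W$, so assume that $\ell>10W$. Running the learner, applying a phase and running it backwards also implements $\ket R\mapsto\chi_R(x)\ket R$ on superpositions of sets of size at most $10W$. The error is an arbitrarily small constant and the cost has the same order.

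Fix a smooth, even, real function $h_0$ supported on $[-1,1]$ with $\int h_0^2=1$, and put $h(s)=W^{-1/2}h_0(s/W)$. Let $\ket\varphi$ be a unit eigenvector of $\hat A$ with eigenvalue $\lambda$. For real $c\in[2W,\ell-2W]$, define
\[ \ket{\Psi_c}=\sum_jh(j-c)\ket{D^x_j}\ket\varphi. \]
Its norm is $1+O(1/W)$. Let $U$ be the circuit of Lemma~\ref{lem:step} followed by $\hat G$ on the last register. The second operation needs no query, since $g$ is known. We claim that, for $2W\le c\le\ell/2$,
\begin{equation}\label{eq:move}
\big\|U\ket{\Psi_c}-\ket{\Psi_{c+\lambda}}\big\|=O(\lambda m/W^2).
\end{equation}

Write $h(s)=\int\tilde h(\theta)e^{\ii\theta s}\,\mathrm d\theta$. By scaling, $\int\theta^2|\tilde h(\theta)|\,\mathrm d\theta=O(W^{-5/2})$. Let $\Pi_p$ project onto strings of weight $p$. By Lemma~\ref{lem:step} and~\eqref{eq:GNG}, the vector accompanying $\ket{D^x_j}$ in $U\ket{\Psi_c}$ is
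\[ \sum_{p,p'}h(j+p-p'-c)\,\hat G\Pi_{p'}\hat G\Pi_p\ket\varphi
=\int\tilde h(\theta)\,e^{\ii\theta(j-c)}\,e^{-\ii\theta(\hat N+\hat A)}e^{\ii\theta\hat N}\ket\varphi\,\mathrm d\theta. \]
Since $\|\hat N-m/2\|=m/2$, the first-order Trotter estimate gives
\[ \big\|e^{-\ii\theta(\hat N+\hat A)}e^{\ii\theta\hat N}-e^{-\ii\theta\hat A}\big\|\le\tfrac12\theta^2\big\|[\hat A,\hat N]\big\|\le\tfrac12\theta^2\lambda m. \]
The vector is therefore within $O(\lambda mW^{-5/2})$ of $h(j-c-\lambda)\ket\varphi$. Both vanish unless $|j-c|\le W+m$, which holds for $O(W)$ values of $j$. This proves~\eqref{eq:move}.

Put $t=\lfloor(\ell/2-2W)/\lambda\rfloor$ and $c=\ell/2-t\lambda\in[2W,3W]$. The algorithm is as follows.
\begin{enumerate}
\item Prepare the normalisation of $\ket{\Psi_c}$ without the phases $\chi_R(x)$, which takes no queries. Insert the phases as described above; only sets of size at most $4W$ occur.
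\item Apply $U$ a total of $t$ times.
\item Measure the observable that maps $\ket R$ to $\ket{S\setminus R}$, and output the eigenvalue.
\end{enumerate}
By~\eqref{eq:move}, the second step produces $\ket{\Psi_{\ell/2}}$ with additional error $O(t\lambda m/W^2)=O(1/C^2)$. The observable maps $\ket{D^x_j}$ to $\chi_S(x)\ket{D^x_{\ell-j}}$. As $h$ is even, $\ket{\Psi_{\ell/2}}$ is an eigenvector with eigenvalue $\chi_S(x)$. Taking $C$ large and the error in the first step small proves the lemma.
\end{proof}

We finish as van Dam does~\cite{vandam}. Prepare the uniform superposition over the sets $S$ with $|S|\le n/2+C'\sqrt n$, for a large constant $C'$. Controlled on $S$, compute $\chi_S(x)$ coherently by Lemma~\ref{lem:parity}, apply it as a phase, and uncompute. Idle queries make all branches equally long. The resulting state is within an arbitrarily small constant distance of $2^{-n/2}\sum_S\chi_S(x)\ket S$, whose Hadamard transform is $\ket x$. The number of queries is at most
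\[ 2\cdot\frac{n/2+C'\sqrt n}{2\lambda}+O\left(\frac{\sqrt{nm}\log^2(2n)}\lambda\right), \]
as required.

\section{Almost matching lower bounds}\label{sec:lower}

We begin with Theorem~\ref{thm:main}. Let $M$ be the adjacency matrix of the subgraph of the cube induced on $X$. Then $\|M\circ\Delta_q\|=\lambda_k(q)$, so $M/\lambda_k(\G)$ satisfies the constraints of Theorem~\ref{thm:adv}. With $j=\lceil k/2\rceil$, the edges between weights $j-1$ and $j$ show that
\[ \|M\|\ge\sqrt{j(n-j+1)}\ge\sqrt{nk}/2. \]
Hence $\Omega(T)$ queries are necessary, and Theorem~\ref{thm:main} is proved.

For the constant in Theorem~\ref{thm:rate} we use an exponential progress measure, as in the multiplicative adversary method~\cite{spalek}, together with the dimension count of Farhi et al.~\cite{fggs}.

\begin{lem}
If $t$ $g$-queries suffice to identify $x\in\{0,1\}^n$ with bounded error, then $t\lambda(g)\ge n/2-O(\sqrt{nm})$.
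\end{lem}

\begin{proof}
Run the algorithm with $x$ held in uniform superposition in an extra register. On that register let $\mathcal N=\sum_{i=1}^n(1-\mathsf X_i)/2$. It annihilates the initial state and commutes with all gates other than queries. In the Hadamard basis of the answer qubit, a query is block diagonal. Each block is the identity or the diagonal matrix $G_q$ with entries $(-1)^{q(x)}$, for some $g$-query $q$.

Let $N_q$ be the part of $\mathcal N$ on the at most $m$ variables used by $q$. Let $A_q$ be the adjacency matrix of the sensitivity graph of $q$. This graph consists of disjoint copies of an induced subgraph of that of $g$, so $\|A_q\|\le\lambda$. For $\beta\ge0$, the identity~\eqref{eq:GNG} gives
\[ \Phi(\beta):=G_q\,e^{\beta\mathcal N}G_q\,e^{-\beta\mathcal N}=e^{\beta(N_q+A_q)}e^{-\beta N_q},\qquad
\Phi'(\beta)=\Phi(\beta)\,e^{\beta N_q}A_qe^{-\beta N_q}. \]
Thus $\|\Phi'(\beta)\|\le\lambda e^{\beta m}\|\Phi(\beta)\|$, and so $\|e^{\beta\mathcal N}G_qe^{-\beta\mathcal N}\|\le\exp(\beta\lambda e^{\beta m})$. The final state $\ket\psi$ therefore satisfies
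\begin{equation}\label{eq:growth}
\big\|e^{\beta\mathcal N}\ket\psi\big\|\le\exp\big(t\beta\lambda e^{\beta m}\big).
\end{equation}

Let $\Pi$ project onto the eigenspaces of $\mathcal N$ with eigenvalue at most $\nu=n/2-2\sqrt n$. For every $x$, Hoeffding's inequality gives
\[ \|\Pi\ket x\|^2=2^{-n}\sum_{j\le\nu}\binom nj\le e^{-8}. \]
The projector onto success is $\sum_x|x\rangle\langle x|\otimes O_x$, where the $O_x$ are the mutually orthogonal projectors onto the possible outputs. Its product with $\Pi$ therefore has norm at most $e^{-4}$. It follows that $\|(1-\Pi)\ket\psi\|\ge\sqrt{2/3}-e^{-4}>1/e$, so the left side of~\eqref{eq:growth} is at least $e^{\beta\nu-1}$. Hence $t\lambda\ge(\nu-1/\beta)e^{-\beta m}$. The choice $\beta=1/\sqrt{nm}$ proves the lemma.
\end{proof}

This completes the proof of Theorem~\ref{thm:rate}. Three examples show the limits of Theorem~\ref{thm:main}.
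\begin{itemize}
\item \emph{A logarithmic factor is needed.} The tests ``$|x\cap S|\ge t$'', for all $S$ and $t$, form a closed family with $T=O(1)$. On the strings $1^j0^{n-j}$ with $0\le j\le k$, each test is constant or compares $j$ with a fixed number. The lower bound for ordered search~\cite{hns} then gives $\Omega(\log k)$ queries.
\item \emph{Fixing variables is needed.} For $k=n$, the tests ``$x=y$'' form a permutation-invariant family with spectral sensitivity $\sqrt n$. Identifying $x$ is unstructured search, which takes $\Omega(2^{n/2})$ queries~\cite{bbbv}.
\item \emph{Permuting variables is needed.} For even $n$ and $k=n$, take all literals and all affine functions over $\mathbb F_2$ of the first $n/2$ bits. This family is closed under fixing variables and has spectral sensitivity $n/2$. Learning the other half of $x$ still takes $\Omega(n)$ queries.
\end{itemize}

\section{Outlook}

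The largest possible ratio between the complexity of a closed family and $T$ lies between $\Omega(\log k)$ and $O(\log^2k)$. One logarithm in our proof counts the scales, and the other comes from damping. We do not know whether the second can be removed.

Theorem~\ref{thm:main} obtains its algorithm from the adversary bound. It is natural to ask for a time-efficient version when the eigenvectors of Section~\ref{sec:kernel} are easy to prepare. Another question is what happens under smaller symmetry groups, for example when $x$ is a graph and only its vertices can be permuted. Finally, we do not know whether the rate $2\lambda(g)$ of Theorem~\ref{thm:rate} can be reached without negating the bits of $x$.

\appendix
\section{Spectral sensitivity of the examples}\label{app}

\paragraph{Thresholds.}
A non-constant restriction of ``at least $t$ of $m$'' has the form ``at least $t'$ of $m'$'', with $t'\le t$ and $m'-t'\le m-t$. Its sensitive edges form a biregular graph of norm $\sqrt{t'(m'-t'+1)}$, and none of them lies in $X$ unless $t'\le k$. Fixing $t-\min\{t,k\}$ variables to $1$ attains the resulting bound, so
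\[ \lambda_k(\G)=\sqrt{\min\{t,k\}\,(m-t+1)}. \]
The case $t=1$ is OR. For odd $m$, taking $t=(m+1)/2$ shows that majority has $\lambda=(m+1)/2$.

\paragraph{DNFs.}
The sensitivity graph of a width-$w$ DNF is bipartite. Accepted inputs have degree at most $w$ and rejected inputs have degree at most $n$, so $\lambda\le\sqrt{wn}$. Splitting the edges of $X$ by the parity of the lower weight shows that every test has $\lambda_k\le2\sqrt{nk}$. For $w\le n/2$, the width-$w$ DNF ``at least $w$ of $n$'' and its restrictions attain the smaller of these bounds up to a constant.

\paragraph{Formulas.}
A De Morgan formula with $s$ leaves has $\lambda\le\sqrt s$ by Koutsoupias's bound~\cite{koutsoupias}. If $s\le n$, the OR of $s$ bits has $\lambda_k=\sqrt s$. If $n<s\le nk$, let $r$ be the largest power of two not exceeding $s/n$. Take the parity of $r$ ORs on disjoint blocks of $\lfloor n/r\rfloor$ bits, which has a formula with $r^2\lfloor n/r\rfloor\le s$ leaves. The strings supported on these blocks with at most one $1$ in each lie in $X$. They induce a Cartesian product of $r$ stars in which every edge is sensitive. Hence $\lambda_k\ge r\sqrt{\lfloor n/r\rfloor}\ge\sqrt s/2$.

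A read-once De Morgan formula on $m$ variables has degree $m$. The bounds of Huang and Koutsoupias then give $\lambda=\sqrt m$; see~\cite{abkrt}.

\end{document}
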